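# A converse Lyapunov theorem for robust approachability and attainability with finite conic oracles

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planner wants to keep a cumulative vector payoff, such as the coalitions' excesses in a dynamic game with transferable utilities (TU), near a closed convex cone. He does not see this vector. An oracle only names a cone that contains it, from a fixed finite family of closed convex cones. We determine the oracles for which every bounded game satisfying Blackwell's condition has a robust deterministic rule. Robust means that the distance from the target is at most linear in the initial distance and the accumulated disturbance, plus an error $o(t)$.

There are three main results. First, an oracle has this property if and only if it admits a homogeneous Lipschitz Lyapunov function that is quasi-concave on each of its cones. The error can then be made $O(t/\log t)$ by sampling at integer times, and an arbitrarily small constant by sampling ever faster. Second, with integer sampling times no such oracle beats the order $t/\log t$ in the worst game, unless the target is a half-space or a hyperplane. Third, we evaluate the criterion for several classes of oracles. In particular, every pointed polyhedral fan suffices when the target is the origin.

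## I. Introduction

In a dynamic TU game the values of the coalitions change with time, and a planner pays the players as the game unfolds. The excess of a coalition is what it has received so far minus its accumulated value. Keeping the average allocation near the core amounts to keeping the vector of excesses near a cone.

Bauso, Reddy and Baş­ar [1] treat this as a control problem. In their partial information case the planner consults an oracle that reveals only the signs of the state. They assume that he knows the average game and that the fluctuations are independent of the state. They then observe that their Lyapunov argument resembles the principles behind approachability [2], [3] and attainability [4].

This paper turns that resemblance into an equivalence. We allow any oracle with finitely many answers, each of which locates the state in a closed convex cone. The cones may overlap, in which case an opponent chooses the answer. No probabilistic assumption is made on the opponent.

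With full observation, Blackwell [2] characterized the approachable convex sets, and Bauso, Lehrer, Solan and Venel [4] characterized the attainable ones. Hart and Mas-Colell [5] derive approachability strategies from smooth potentials. They show that the corresponding strategies can fail for the $\ell_1$ and $\ell_\infty$ potentials, whose gradients take finitely many values. Approachability under partial monitoring is characterized in [6]; see also [7], where "robust" has a different meaning. In that theory the signal depends on the current actions and not on the cumulative payoff.

Feedback that does depend on the cumulative payoff has been studied for particular sensors. Examples are noisy rankings of average utilities [8] and static relay laws [9], [10]. We know of no earlier characterization of the sensors under which Blackwell's theorem survives.

The contribution consists of three results.

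1. Robust approachability in every game, robust attainability in every game, and the existence of a Lyapunov function that is quasi-concave on each cone of the oracle are equivalent. The achievable gains are exactly the achievable constants of the Lyapunov function (Theorem 4.1).
2. For every oracle that passes this test, the worst-case error with integer sampling times has order exactly $t/\log t$, unless the target is a half-space or a hyperplane (Theorem 4.2). With full observation the error is $O(\sqrt t)$.
3. When the target is the origin, all pointed polyhedral fans pass the test. In dimension at least two, oracles whose cones overlap along every boundary fail it. When the target is an orthant, an oracle with the fewest possible answers must name a coordinate of largest weighted deficit (Theorem 4.3).

Several ideas in the proofs are borrowed. Choosing a normal vector and then applying Blackwell's response goes back to [2], and we use it in the form of [11]. Exchanging minimum and maximum to obtain a random opponent follows [12]. Pairing conditional expectations with functions that are concave on prescribed sets comes from Aumann and Maschler [13], Aumann and Hart [14], and Burkholder [15]. Our converse builds an available storage function in the sense of Willems [16].

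The results have two limits. Necessity concerns robust deterministic rules and oracles that work in *every* game, so a particular game may be solvable with a poorer oracle. Also, our general rule comes from an existence argument and is not claimed to be efficiently computable.

Section II states the problem and Section III introduces the Lyapunov functions. The main results appear in Section IV and are derived in Section V. Section VI gives examples and Section VII concludes.

**Notation.** The norm $\|\cdot\|$ is Euclidean and $[a,b]$ is the segment from $a$ to $b$. A bar denotes a time average. The target $\Sigma\ne\mathbb R^m$ is a closed convex cone, with polar $\Sigma^\circ=\{\lambda:\lambda^Tx\le0\text{ for all }x\in\Sigma\}$. We put $D=\{\lambda\in\Sigma^\circ:\|\lambda\|\le1\}$ and
$$d(x)=\operatorname{dist}(x,\Sigma)=\max_{\lambda\in D}\lambda^Tx .$$
Thus $d$ is convex, positively homogeneous and subadditive.

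## II. Model and problem formulation

A *game* consists of a set $U$ of actions for the planner, a set $\mathcal V$ of actions for the opponent, and a payoff $g:U\times\mathcal V\to\mathbb R^m$. The state obeys
$$\dot x(t)=g(u(t),v(t))+w(t),\tag{1}$$
where $w$ is a disturbance and both terms are measurable in $t$.

**Assumption 1 (boundedness).** $\|g\|\le1$ and $\|w(t)\|\le1$.

**Assumption 2 (Blackwell's condition).** For each $\lambda\in\Sigma^\circ$ there is $u(\lambda)\in U$ with $\lambda^Tg(u(\lambda),v)\le0$ for all $v\in\mathcal V$.

We call such games *admissible*. For the mixed extension of a finite game, Assumption 2 is necessary and sufficient for approaching $\Sigma$ under full observation [2].

An *oracle* is a family $K_1,\dots,K_J$ of closed convex cones, called *cells*, whose union is $\mathbb R^m$. At state $x$ it may return any answer $j$ with $x\in K_j$. Rescaling the state does not affect the answers, so the constant $1$ in Assumption 1 is only a normalization.

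A *rule* consists of sampling times $0=t_0<t_1<\cdots$, tending to infinity, and a map $\phi$ from finite sequences of answers to $U$. The planner receives the answer $j_k$ at time $t_k$ and plays $\phi(j_0,\dots,j_k)$ on $[t_k,t_{k+1})$. A *play* is any choice of $x(0)$, $v(\cdot)$, $w(\cdot)$ and legal answers.

**Problem 2.1.** Find a rule, a *gain* $\Lambda$, and a nondecreasing *error* $\omega(t)=o(t)$ such that every play satisfies
$$d(x(t))\le\Lambda\Big(d(x(0))+\int_0^t\|w(r)\|\,dr\Big)+\omega(t)\qquad\text{for all }t\ge0.\tag{2}$$

A rule that solves this problem is *robust*. When $w=0$, inequality (2) implies that $x(t)/t$ approaches $\Sigma$. If also $x(0)=0$, and $\omega$ can be any positive constant, then $\Sigma$ is attainable in the sense of [4].

- **Question 1:** For which oracles does every admissible game have a robust rule?
- **Question 2:** How small can the gain and the error be?

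### A. Motivations

Let $N$ be a set of players and $m=2^{|N|}-1$. Let $B_{\mathcal H}$ be the matrix whose rows are the incidence vectors of the nonempty coalitions. In [1], the allocations $a(t)$ lie in a box $\mathcal A$, the coalitions' values $v(t)$ lie in a bounded set $\mathcal V$, and the excesses satisfy
$$\dot\epsilon(t)=B_{\mathcal H}a(t)-v(t),\qquad\epsilon(0)=0.\tag{3}$$
An allocation $a$ belongs to the core $C(v)$ exactly when $B_{\mathcal H}a-v$ belongs to
$$\mathcal T=\{x: x_N=0,\ x_S\ge0\text{ for }S\ne N\}.$$
For $\lambda\in\mathcal T^\circ$, let $a(\lambda)$ minimize $\lambda^TB_{\mathcal H}a$ over $\mathcal A$. Comparison with a core point gives
$$\lambda^T(B_{\mathcal H}a(\lambda)-v)\le0\qquad\text{whenever }C(v)\cap\mathcal A\ne\emptyset.\tag{4}$$
So Assumption 2 holds when the games are balanced within the budget, and $w$ can absorb departures from such games.

The oracle describes what the coalitions disclose. They may report who is in deficit, identify the worst treated coalition, or compare their excesses in pairs. Each such report is a list of homogeneous linear inequalities, and hence a cell.

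## III. Lyapunov functions and prices

Suppose that a segment through the state lies inside one cell. The opponent can move along it while repeating the same answer, and the planner cannot block both directions. The state is therefore at least as dangerous as the less dangerous endpoint. This leads to the following definition.

**Definition 3.1.** A *Lyapunov function* for the oracle, with constant $L$, is a positively homogeneous function $V:\mathbb R^m\to\mathbb R$ such that

- **(L1)** $d(x)\le V(x)$ and $V(x+y)\le V(x)+L\,d(y)$ for all $x,y$;
- **(L2)** $V(z)\ge\min\{V(a),V(b)\}$ whenever $z\in[a,b]$ and $a,b$ lie in a common cell.

By (L1), $V$ is $L$-Lipschitz and does not increase along directions of $\Sigma$. Also $d\le V\le Ld$, so $L\ge1$. Condition (L2) says that $\{V\ge1\}$ meets each cell in a convex set. The function $V$ need not be convex or smooth.

Let $K_j^+$ be the closure of $(K_j\setminus\Sigma)\cup\{0\}$.

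**Lemma 3.1.** *If $V$ is a Lyapunov function, then $K_j^+$ is a convex cone and $V$ is concave on it.*

**Proof.** We have $K_j\setminus\Sigma=K_j\cap\{V>0\}$. For $a,b$ in this set, the point $(a+b)/(V(a)+V(b))$ lies between $a/V(a)$ and $b/V(b)$. Hence $V(a+b)\ge V(a)+V(b)>0$ by (L2). Homogeneity and continuity finish the proof. ∎

The planner does not know $x$, so in general he cannot follow a gradient of $V$. Instead he uses a *price map*, which assigns a vector $\lambda(j_0,\dots,j_k)\in D$ to each finite sequence of answers. He then plays $u(\lambda(j_0,\dots,j_k))$.

A *block schedule* arranges the sampling intervals in consecutive blocks $b=1,2,\dots$ of infinite total length. Block $b$ has $4^{q_b}$ intervals of length $h_b$, where $q_b\ge1$ is an integer. Put
$$\rho(t)=\sum_{b\text{ begun strictly before }t}\frac{h_b4^{q_b}}{q_b}.$$
Every block in this sum satisfies
$$2h_b\le h_b2^{q_b}\le\rho(t).\tag{5}$$

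**Lemma 3.2.** *Suppose the oracle has a Lyapunov function with constant $L$. For each block schedule there is a price map such that every play of every admissible game satisfies*
$$d(x(t))\le L\,d(x(0))+L\sum_{k:\,t_{k+1}\le t}\Big\|\int_{t_k}^{t_{k+1}}w\Big\|+15JL\,\rho(t).\tag{6}$$

The proof is in Section V-A.

## IV. Main results

### A. Equivalence with approachability and attainability

A single game will test every oracle. The *test network* is
$$g(u,v)=u-v,\qquad U=\{u\in-\Sigma^\circ:\|u\|\le\tfrac12\},\qquad\mathcal V=\{v:\|v\|\le\tfrac12\}.$$
It is admissible, with $u(\lambda)=-\lambda/(2\|\lambda\|)$ for $\lambda\neq0$. For $\Sigma=\mathbb R^m_+$ it describes nonnegative supplies under a Euclidean budget.

**Theorem 4.1.** *For any target $\Sigma$ and any oracle, the following are equivalent.*

- *(a) The oracle has a Lyapunov function.*
- *(b) Every admissible game has a robust rule that samples only at integer times and has error $\omega(t)=O(t/\log t)$.*
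- *(c) For every $\delta>0$, every admissible game has a robust rule with constant error $\omega\equiv\delta$.*
- *(d) The test network has a robust rule.*

*Moreover, a Lyapunov function with constant $L$ gives gain $L$ in (b) and (c). A rule with gain $\Lambda$ in (d) gives a Lyapunov function with constant $\Lambda$.*

Thus any sublinear error in the test network, with any sampling times, yields the error $O(t/\log t)$ in all admissible games with the same gain.

The next corollary returns to the dynamic TU game (3).

**Corollary 4.1.** *Let $\Sigma=\mathcal T$, and let the planner observe $\epsilon(t)$ through an oracle that has a Lyapunov function.*

- *(i) There is one rule with the following property. If $v(\cdot)$ is any bounded, measurable, stationary ergodic process whose mean $v_{nom}$ satisfies $C(v_{nom})\cap\mathcal A\ne\emptyset$, then $\operatorname{dist}(\bar a(t),C(v_{nom}))\to0$ with probability one.*
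- *(ii) Suppose $C(v)\cap\mathcal A\ne\emptyset$ for all $v\in\mathcal V$. For each $\delta>0$, some rule keeps $\operatorname{dist}(\epsilon(t),\mathcal T)\le\delta$ for all $t$ and all measurable $v(\cdot)$ with values in $\mathcal V$.*

**Proof.** Rescale so that Assumption 1 holds. Part (ii) follows from (4) and Theorem 4.1(c).

For (i), take $g=B_{\mathcal H}a-v_{nom}$ and $w=v_{nom}-v$. Apply Lemma 3.2 with $h_b=2^b$ and $q_b=b$. Neither the price map nor $a(\lambda)$ depends on the process. Both $\rho(t)$ and the number of samples up to time $t$ are $o(t)$.

For an integer $H\ge1$, let $f_H(r)=\|H^{-1}\int_r^{r+H}w\|$. Every interval $I$ satisfies $\|\int_Iw\|\le\int_If_H+H$. By (6) and Birkhoff's theorem,
$$\limsup_{t\to\infty}d(\epsilon(t))/t\le L\,\mathbb E f_H(0)$$
with probability one. The right side tends to $0$ as $H\to\infty$, by the mean ergodic theorem. Since $\bar v(t)\to v_{nom}$, every limit point $a$ of the bounded path $\bar a(t)$ satisfies $B_{\mathcal H}a-v_{nom}\in\mathcal T$. ∎

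Part (i) requires neither knowledge of the average game nor independence between the state and the fluctuations. The instantaneous games may have empty cores.

### B. The optimal rate

In the *projection game*, $u$ is a unit vector of $\Sigma^\circ$, $\|v\|\le1$, and
$$g(u,v)=v-\max\{0,u^Tv\}\,u.$$
This game is admissible, because $\|g\|\le\|v\|$ and $u^Tg\le0$.

**Theorem 4.2.** *Suppose $\Sigma$ is neither a half-space nor a hyperplane. For every oracle there are $c>0$ and $T_0$ with the following property. In the projection game, for every rule that samples only at integer times and every $T\ge T_0$, some play with $x(0)=0$ and $w\equiv0$ has*
$$d(x(T))\ge c\,T/\log T.$$

Here the rule need not be robust. Once an oracle has a Lyapunov function, no finite refinement of it improves the order of the worst-case error.

### C. Which oracles pass the test

An oracle is a *fan* if its cells are polyhedral and any two of them meet in a common face.

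**Theorem 4.3.**

- *(i) Let $\Sigma=\{0\}$. A fan has a Lyapunov function if and only if no cell contains a line.*
- *(ii) Let $\Sigma=\{0\}$ and $m\ge2$. If every nonzero point is interior to some cell, there is no Lyapunov function.*
- *(iii) Let $\Sigma=\mathbb R^m_+$ and $m\ge2$. An oracle with a Lyapunov function has at least $m$ cells not contained in $\Sigma$. An oracle with exactly $m$ such cells has a Lyapunov function if and only if, for some numbering of these cells and some weights $p_1,\dots,p_m>0$,*
$$p_ix_i=\min_l p_lx_l\qquad\text{for all }x\in K_i\setminus\Sigma,\quad i=1,\dots,m.$$

By (iii), it suffices to name a coordinate with the largest deficit. It does not suffice to name an arbitrary coordinate whose deficit is at least $99\%$ of the largest.

## V. Derivation of the main results

### A. Proof of Lemma 3.2

*Step 1: a family of linear inequalities.* A *scenario* consists of integers $0\le s\le n$, points $x_0,\dots,x_n$ and answers $j_0,\dots,j_n$. We require that $x_k\in K_{j_k}$ and $\|x_{k+1}-x_k\|\le2(t_{k+1}-t_k)$ throughout, and that
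$$d(x_k)>\rho(t_n)\qquad\text{for }s\le k\le n.$$
Write $\lambda_k=\lambda(j_0,\dots,j_k)$. We will find a price map for which every scenario satisfies
$$d(x_n)\le L\,d(x_s)+L\sum_{k=s}^{n-1}\lambda_k^T(x_{k+1}-x_k)+12JL\,\rho(t_n).\tag{7}$$

To see that this suffices, take a play, put $x_k=x(t_k)$, and fix $n$. Suppose $d(x_n)>\rho(t_n)$, and take the least $s$ that gives a scenario. Either $s=0$ or $d(x_{s-1})\le\rho(t_n)$, so (5) gives $d(x_s)\le d(x_0)+2\rho(t_n)$. Assumption 2 gives
$$\lambda_k^T(x_{k+1}-x_k)\le\Big\|\int_{t_k}^{t_{k+1}}w\Big\|.$$
Hence (6) holds at $t_n$ with $14$ in place of $15$. The same is trivially true if $d(x_n)\le\rho(t_n)$. For $t_n<t<t_{n+1}$ we have $\|x(t)-x_n\|\le\rho(t)$ by (5), which proves (6).

*Step 2: minimax.* The price maps form a convex set that is compact in the product topology. Each inequality (7) is affine and involves finitely many prices. By compactness, it is enough to satisfy finitely many of them at once. By the minimax theorem, it is then enough to prove the following: for every probability distribution on finitely many scenarios, some price map satisfies (7) in expectation. Fix such a distribution.

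*Step 3: conditional means.* Write $k\wedge n=\min\{k,n\}$. Let $\mathcal G_k$ be generated by $(j_0,\dots,j_{k\wedge n})$ and the event $\{n\le k\}$. Then $n$ is a stopping time, though $s$ need not be. Define
$$X_k=x_{k\wedge n}\mathbf 1_{\{k\ge s\}},\qquad M_k=\mathbb E[X_k\mid\mathcal G_k],\qquad\Delta_k=\mathbb E[X_{k+1}-X_k\mid\mathcal G_k].$$
We have $\Delta_k=\Gamma_k+\mathbb E[x_s\mathbf 1_{\{s=k+1\}}\mid\mathcal G_k]$, where
$$\Gamma_k=\mathbb E[(x_{k+1}-x_k)\mathbf 1_{\{s\le k<n\}}\mid\mathcal G_k].$$
The vector $\Gamma_k$ vanishes on $\{n\le k\}$ and is a function of $(j_0,\dots,j_k)$ on $\{n>k\}$. We can therefore choose the price map so that $\lambda_k^T\Gamma_k=d(\Gamma_k)$.

Jensen's inequality, the subadditivity of $d$ and the bound $V\le Ld$ now give
$$\mathbb EV(M_0)+L\sum_k\mathbb E\,d(\Delta_k)\le L\,\mathbb E\,d(x_s)+L\,\mathbb E\sum_{k=s}^{n-1}\lambda_k^T(x_{k+1}-x_k).$$
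Also $X_n=x_n\in K_{j_n}^+$, and $j_n$ is $\mathcal G_n$-measurable. By Lemma 3.1,
$$\mathbb E\,d(x_n)\le\mathbb EV(X_n)\le\mathbb EV(M_n).$$
It remains to prove
$$\mathbb EV(M_n)\le\mathbb EV(M_0)+L\sum_k\mathbb E\,d(\Delta_k)+12JL\,\mathbb E\rho(t_n).\tag{8}$$

*Step 4: phases.* Consider one block, with parameters $h,q$ and first index $k_0$. Put $\alpha=k_0\wedge n$ and $\beta=(k_0+4^q)\wedge n$. Fix a *patience* $\theta\in\{1,2,4,\dots,2^{q-1}\}$.

Divide $[\alpha,\beta]$ into phases, starting at $\alpha$. A phase that starts at $\sigma<\beta$ has the reference answer $j=j_\sigma$. It ends at the first index $\tau$ at which the last $\theta$ answers since $\sigma$ all differ from $j$, or at $\beta$ if that comes first. The next phase starts at $\tau$. All these endpoints are stopping times.

Let $r$ be the last index in $[\sigma,\tau]$ with $j_r=j$, so that $\tau-r\le\theta$. We claim that
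$$\operatorname{dist}(X_\tau,K_j^+)\le2h\theta.$$
If $\tau<s$, then $X_\tau=0\in K_j^+$. Otherwise (5) gives
$$\|x_\tau-x_r\|\le2h\theta\le\rho(t_n)<d(x_\tau),$$
so $x_r\in K_j\setminus\Sigma$, and the claim follows.

Since $K_j^+$ is convex, the same bound holds for $M_\tau=\mathbb E[X_\tau\mid\mathcal G_\tau]$. Let $Y$ be the projection of $M_\tau$ onto $K_j^+$. The index $j$ is $\mathcal G_\sigma$-measurable, and $V$ is $L$-Lipschitz and concave on $K_j^+$. Therefore, on $\{\sigma<\beta\}$,
$$\mathbb E[V(M_\tau)\mid\mathcal G_\sigma]\le V(\mathbb E[Y\mid\mathcal G_\sigma])+2Lh\theta\le V(\mathbb E[M_\tau\mid\mathcal G_\sigma])+4Lh\theta.$$
Moreover $\mathbb E[M_\tau\mid\mathcal G_\sigma]=M_\sigma+\mathbb E[\sum_{\sigma\le k<\tau}\Delta_k\mid\mathcal G_\sigma]$. Apply (L1), take expectations and sum over the phases. With $\nu_\theta$ denoting the number of phases, we obtain
$$\mathbb EV(M_\beta)\le\mathbb EV(M_\alpha)+L\,\mathbb E\sum_{\alpha\le k<\beta}d(\Delta_k)+4Lh\,\mathbb E[\theta\nu_\theta].\tag{9}$$

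*Step 5: averaging over the patience.* For $r\in[\alpha,\beta]$, let $\ell_r$ be the length of the run of answers different from $j_r$ that immediately follows $r$, truncated at $\beta$. For a fixed answer, the runs following its occurrences are disjoint. Hence $\sum_r\ell_r\le J4^q$.

Each phase other than the last contains an index $r\in[\sigma,\tau)$ with $\ell_r\ge\theta$. Thus $\nu_\theta\le1+|\{r:\ell_r\ge\theta\}|$. The powers of two not exceeding $\ell_r$ sum to at most $2\ell_r$, so
$$\sum_\theta\theta\nu_\theta\le2^q+2\sum_r\ell_r\le3J4^q.$$
The left side is zero when $n\le k_0$.

Averaging (9) over the $q$ values of $\theta$ therefore replaces its last term by at most $12JL\,(h4^q/q)\,\mathbb P(n>k_0)$. Summing over the blocks gives (8). ∎

### B. Proof of Theorem 4.1

*(a) implies (b).* Use Lemma 3.2 with $h_b=2^b$ and $q_b=b$. The sampling times are integers and block $b$ lasts $8^b$. If $t$ lies in block $B$, then
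$$\rho(t)\le\sum_{b\le B}8^b/b=O(8^B/B)=O(t/\log t).$$

*(a) implies (c).* Take $q_b=\lceil15JL2^b/\delta\rceil$ and $h_b=4^{-q_b}$. Each block lasts one unit of time, and $15JL\rho(t)\le\delta$ for all $t$.

Each of (b) and (c) implies (d).

*(d) implies (a).* Suppose the test network has a robust rule with gain $\Lambda$ and error $\omega$. Let $\mathcal R$ be the set of all rules for this game whose sampling intervals have length at most $1$. By inserting ignored samples, we may assume that the robust rule is in $\mathcal R$. The continuation of a rule in $\mathcal R$ from a sampling time is again in $\mathcal R$.

Say that a number $\beta$ is *secured* at $x$ if there are $\tau$ and $R_0$ with the following property. For every $R\ge R_0$ and every rule in $\mathcal R$, some play starting at $Rx$ satisfies
$$d(x(t))-\Lambda\int_0^t\|w\|\ge R\beta\qquad\text{at some time }t\le\tau R.$$
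Let $V(x)$ be the supremum of the numbers secured at $x$.

This function is positively homogeneous, and taking $t=0$ shows that $V\ge d$. Testing against the robust rule gives $R\beta\le\Lambda R\,d(x)+\omega(\tau R)$. Letting $R\to\infty$ shows that $V\le\Lambda d$, so $V$ is finite.

Concatenating plays gives the following principle. Suppose that, for all large $R$ and against every rule in $\mathcal R$, the opponent can bring the state from $Rx$ to one of $Ry_1,Ry_2$ at a sampling time. Suppose that this takes time $O(R)$, uniformly in the rule, and has $\int\|w\|\le R\xi$. Then
$$V(x)\ge\min\{V(y_1),V(y_2)\}-\Lambda\xi.\tag{10}$$

The opponent has three moves.

- He can rest, using $v=u$ and $w=0$.
- He can move at unit speed in any direction, using $v=u$ and $\|w\|=1$.
- If $e$ is a unit vector with $u^Te\ge0$, and $0<\eta\le1$, he can produce the velocity $\eta e$ with $\|w\|\le\eta^2$.

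For the third move, note that $\|u-\eta e\|^2\le\frac14+\eta^2\le(\frac12+\eta^2)^2$. He takes $v$ to be the projection of $u-\eta e$ onto $\mathcal V$, and $w=v-(u-\eta e)$. Covering a distance $\ell$ in this way takes time $\ell/\eta$ and has $\int\|w\|\le\eta\ell$.

To prove (L1), write $y=y'+y''$ with $y'\in\Sigma$ and $\|y''\|=d(y)$. Every $u\in U$ satisfies $u^Ty'\ge0$. The opponent moves by $Ry''$ with the second move and by $Ry'$ with the third. He then rests until the next sampling time. By (10),
$$V(x)\ge V(x+y)-\Lambda d(y)-\Lambda\eta\|y'\|.$$
Letting $\eta\to0$ gives (L1) with $L=\Lambda$.

To prove (L2), let $z\in[a,b]\subseteq K_j$ with $a\ne b$. Put $\ell=\|b-a\|$ and $e=(b-a)/\ell$. Given a rule, let $T$ be its first sampling time after $2R\ell/\eta$. Consider the control $u(\cdot)$ that it produces on $[0,T)$ when every answer is $j$.

One of the sets $\{t:u(t)^Te\ge0\}$ and $\{t:u(t)^Te\le0\}$ has measure at least $R\ell/\eta$. In the first case the opponent uses those times to move from $Rz$ to $Rb$ by the third move, and rests otherwise. In the second case he moves to $Ra$. The state stays in $K_j$, so the answers are legal. By (10),
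$$V(z)\ge\min\{V(a),V(b)\}-\Lambda\eta\ell.$$
Letting $\eta\to0$ gives (L2). ∎

### C. Proof of Theorem 4.2

We may assume that the rule samples at every integer time, and we call each unit interval a *step*. A direction $e$ is *open* in a step if $u^Te\le0$. With $w=0$, the opponent can rest or move a distance up to $1$ in any open direction. At least one of $e$ and $-e$ is always open.

*Step 1: a potential in a plane.* The cone $\Sigma^\circ$ contains two linearly independent vectors. Let $P$ be their span. Then $D\cap P$ contains a disc, with some center $\mu$ and radius $2\kappa>0$. The opponent will stay in $P$. For $x\in P$ put
$$\Psi(x)=\mu^Tx+\kappa\|x\|.$$
This function is convex, positively homogeneous and $1$-Lipschitz, and
$$d(x)\ge\Psi(x)+\kappa\|x\|.\tag{11}$$

Choose finitely many rays in $P$, called *walls*, that contain the boundaries in $P$ of all the sets $K_j\cap P$. Choose them so that they divide $P$ into closed sectors of angle less than $\pi$. Each sector then lies in a single cell.

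Consider the pairs $(z,e)$ of unit vectors in $P$ such that $z$ lies on a wall, $\Psi(z)>0$, and $e\perp\nabla\Psi(z)$. There are finitely many of them. Since $\nabla\Psi(z)^Tz=\Psi(z)>0$, the vector $e$ is not parallel to $z$. Thus $t\mapsto\Psi(z+te)$ is strictly convex, with zero slope at $0$.

We can therefore fix $\delta,\gamma\in(0,1]$ such that every pair satisfies:

- $\Psi(z)\ge\gamma$;
- the points $z+t(e-sz)$, for $0\le t\le\delta$ and $0\le s\le1$, lie in one sector $S(z,e)$;
- $\Psi(z+te)\ge\Psi(z)+2\gamma$ for $\delta/2\le t\le\delta$.

For large $R$, put
$$\zeta=\min\{1/4,\delta\kappa\},\qquad\eta=\gamma/\log_2(R/\zeta).$$
We show that the opponent can reach $\|x\|\ge R$ with $\Psi(x)>0$ in $O(R\log R)$ steps.

In the first step he takes a unit vector $e\in P$ orthogonal to $u$. Since $\Psi(e)+\Psi(-e)=2\kappa$, he can move to a point with $\Psi\ge\kappa$. He then repeats the maneuvers below as long as $\|x\|<R$. Each ends with $\Psi$ at least as large as at its start.

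*Step 2: sliding inside a sector.* Suppose $x$ is not on a wall. Intersect the line through $x$ orthogonal to $\nabla\Psi(x)$ with the sector of $x$ and the disc of radius $R$. The result is a segment of length at most $2R$, on which $\Psi\ge\Psi(x)$ by convexity.

For $2\lceil2R\rceil$ steps the opponent answers with one cell containing the sector. This fixes the planner's actions in advance. One direction along the segment is open in at least half of these steps, so the opponent can reach an endpoint. That endpoint lies on a wall or has norm $R$.

*Step 3: moving from a wall.* Suppose $x=rz$, where $z$ is a unit vector on a wall and $\kappa\le r<R$. The opponent gives any legal answer. He chooses the sign of $e$ so that $e$ is open in the resulting step. After that he answers with one cell containing $S(z,e)$, which again fixes the planner's actions in advance.

Starting with the present step, divide time into consecutive windows $i=0,1,2,\dots$ of $2^i$ steps. Put
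$$e_i=e-i\eta z,\qquad H_i=\zeta2^i.$$
Let $I\ge0$ be the largest index with $H_I\le\delta r$. Then $I\eta\le\gamma$ and $H_I>\delta r/2$. For $i\le I$ we have $\|e_i\|\le2$ and $x+H_ie_i\in S(z,e)$.

Call window $i$ *good* if $e_i$ is open in at least half of its steps. Window $0$ is good. In a good window $i\le I$ the opponent can move by $H_ie_i$, since $\|H_ie_i\|\le2^{i-1}$. There are two cases.

*Window $I$ is good.* He rests until that window and then moves by $H_Ie_I$. This takes at most $2R/\zeta$ steps, and
$$\Psi(x+H_Ie_I)\ge r(\Psi(z)+2\gamma)-H_II\eta\ge r(\Psi(z)+\gamma)\ge(1+\gamma)\Psi(x).$$
Call this maneuver an *expansion*.

*Window $I$ is not good.* Then some window $i<I$ is good while window $i+1$ is not. The direction $-e_{i+1}$ is open in more than $2^i$ steps of window $i+1$. He rests until window $i$, moves by $H_ie_i$ during it, and moves by $-H_ie_{i+1}$ during the next window.

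The state stays in the convex set $S(z,e)$ and returns to the wall at $x+\eta H_iz$. This takes at most $4H_i/\zeta$ steps and increases $\Psi$ by at least $\gamma\eta H_i$. Call this maneuver a *return*.

*Step 4: total time.* Before each maneuver we have $\kappa\le\Psi<R$. There are therefore $O(\log R)$ expansions, and the number of slides exceeds the number of expansions by at most one. Every maneuver takes $O(R)$ steps.

The returns other than the last increase $\Psi$ by less than $R$ in total. Together they take at most $4R/(\zeta\gamma\eta)=O(R\log R)$ steps.

The whole process thus ends within $AR\log R$ steps, where $A$ depends only on $\Sigma$ and the oracle. At that point $d(x)\ge\kappa R$ by (11). For large $T$, take $R=T/(2A\log T)$ and let the opponent rest until time $T$. ∎

### D. Proof of Theorem 4.3

*(i)* If a cell contains $a$ and $-a$ with $a\neq0$, then (L2) gives $V(0)>0$, which is impossible.

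Suppose instead that no cell contains a line. For $x$ in a cell $K$, define
$$V(x)=\max\Big\{\sum_et_e:\ x=\sum_et_ee,\ t_e\ge0\Big\},$$
where $e$ ranges over the unit generators of the extreme rays of $K$. This linear program is bounded because $K$ is pointed. Its value is positively homogeneous, concave and piecewise linear on $K$, and is at least $\|x\|$.

If $x$ lies in a face of $K$, only generators of that face can have positive coefficients. The definitions for different cells therefore agree on their intersections. Hence $V$ is continuous with finitely many linear pieces, so it is Lipschitz. Conditions (L1) and (L2) follow.

*(ii)* Suppose $V$ exists. The set $\{V\le1\}$ is a compact neighborhood of $0$. Let $z$ be one of its points of largest norm. A short segment centered at $z$ and orthogonal to $z$ lies in one cell. Both endpoints have larger norm than $z$, so $V>1$ at both. This contradicts (L2).

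*(iii)* We first prove a fact that is used again in Section VI.

**Lemma 5.1.** *Let $\Sigma=\mathbb R^m_+$ with $m\ge2$, and let $V$ be a Lyapunov function. Suppose $K_j^+$ contains a point $z$ with $z_i=0$ and all other coordinates positive. Then there is $p>0$ such that $V(x)\ge-px_i$ for all $x$, with equality on $K_j^+$. A given cell has this property for at most one $i$.*

**Proof.** Define
$$V_j(x)=\sup_{y\in K_j^+}\{V(y)-L\,d(y-x)\}.$$
By (L1), $V_j\le V$, with equality on $K_j^+$. By Lemma 3.1, $V_j$ is finite, concave and positively homogeneous. Hence $V_j(x)=\min_{\lambda\in Q}\lambda^Tx$ for some compact convex set $Q$.

Taking $y=0$ shows that $V_j\ge0$ on $-\Sigma$, so every $\lambda\in Q$ is nonpositive. Since $V_j(z)=0$, every $\lambda\in Q$ also satisfies $\lambda^Tz\ge0$. Thus all its coordinates except the $i$th vanish.

The set $K_j\setminus\Sigma$ is nonempty and $V_j>0$ on it. Consequently $0\notin Q$, and $x_i<0$ on that set. Take $p=\min_{\lambda\in Q}|\lambda_i|$. Then $V_j(x)=-px_i$ whenever $x_i\le0$, and the asserted inequality is trivial when $x_i>0$. Finally, $Q$ determines $i$. ∎

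For each $i$, the point with $i$th coordinate $0$ and all other coordinates $1$ is a limit of points outside $\Sigma$. It therefore lies in some $K_j^+$. By Lemma 5.1, this produces $m$ distinct cells not contained in $\Sigma$.

If there are no other such cells, number them by $i$. For $x\in K_i\setminus\Sigma$ and every $l$, the lemma gives $-p_ix_i=V(x)\ge-p_lx_l$, as required.

Conversely, given such weights, take
$$V(x)=\frac{\sqrt m}{\min_lp_l}\max\{0,-p_1x_1,\dots,-p_mx_m\}.\tag{12}$$
This function is subadditive and lies between $d$ and a multiple of $d$, so it satisfies (L1). On each cell it is a monotone function of a single coordinate, so it satisfies (L2). ∎

## VI. Illustrations

**The sign oracle.** The oracle of [1], with zero surplus, identifies a closed orthant containing the excesses. For $\Sigma=\mathcal T$, take
$$V(x)=|x_N|+\sum_{S\ne N}\max\{0,-x_S\}.$$
This is a Lyapunov function with $L=\sqrt m$, so Corollary 4.1 applies.

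Here the rule can be made explicit, because $V$ equals a linear form $\pi_j^Tx$ on each orthant $K_j$. In each block, run the phases of Section V-A for every patience $\theta$. Let $L\lambda_k$ be the average over $\theta$ of $\pi_j$, where $j$ is the current reference answer. Every phase satisfies
$$V(x_\tau)\le V(x_\sigma)+\pi_j^T(x_\tau-x_\sigma)+4Lh\theta,$$
so Step 5 gives (6) directly. Player $i$ receives the upper budget bound if $\sum_{S\ni i}[\lambda_k]_S<0$, and the lower bound otherwise.

**A fan that needs concavity.** Take the six cones over the faces of the cube $[-1,1]^3$, and replace the generator $(1,1,1)$ by $(1,2,3)$. This pointed fan is an example from toric geometry [17].

Every function that is linear on each of its cells is globally linear. Indeed, the three unchanged faces force its values at the seven unchanged vertices to agree with an affine function. After subtracting the linear part, these values equal a constant $c$. The three changed cells then assign the values $c$, $2c$ and $3c$ to $(1,2,3)$, so $c=0$.

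Thus, for $\Sigma=\{0\}$, no Lyapunov function has a gradient that can be read from the current answer. Theorems 4.1 and 4.3(i) nevertheless give a robust rule in every admissible game.

**Three sign queries that fail.** Let $\Sigma=\{0\}\subset\mathbb R^3$. The oracle first reports the sign of $x_3$. In the upper half-space it then reports the signs of $x_1$ and $x_2$. In the lower half-space it reports the signs of $x_1+x_2$ and $x_1-x_2$.

Its eight cells are congruent to orthants and have disjoint interiors. In the plane $x_3=0$, however, every nonzero point is interior to the trace of some cell. A Lyapunov function restricted to this plane would contradict Theorem 4.3(ii). So the common-face hypothesis in Theorem 4.3(i) cannot be dropped.

**Pairwise comparisons.** Let $\Sigma=\mathbb R^3_+$. The oracle reports the signs of
$$x_1-\alpha x_2,\qquad x_2-\beta x_3,\qquad x_3-\gamma x_1,$$
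where $\alpha,\beta,\gamma>0$ are exchange rates. It has a Lyapunov function if and only if $\alpha\beta\gamma=1$.

If the product is $1$, use (12) with weights $(1,\alpha,\alpha\beta)$. Conversely, suppose $V$ exists, and let $p_i$ be its value at the negative of the $i$th unit vector. Consider the two cells on which $x_2\le\beta x_3$ and $x_3\ge\gamma x_1$. Outside $\Sigma$, Lemma 5.1 gives $V=-p_1x_1$ on the cell with $x_1\le\alpha x_2$, and $V=-p_2x_2$ on the other.

Both cells contain $(-\alpha,-1,0)$, so $p_2=\alpha p_1$. By cyclic symmetry, $p_3=\beta p_2$ and $p_1=\gamma p_3$. Hence $\alpha\beta\gamma=1$.

## VII. Conclusions

For finite conic oracles, one geometric condition decides whether robust deterministic approachability and attainability hold in all admissible games. The same Lyapunov function determines the gain. Apart from half-space and hyperplane targets, the optimal worst-case error with integer sampling times then has order $t/\log t$.

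Three questions remain open: whether there is a similar criterion without the linear gain in (2), how to characterize the oracles that suffice for one given game, and when the price map can be computed efficiently.
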